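# Faster Ball Vector Machines: Gaussian Enclosing Balls and Hard Margins below the $n/\epsilon$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Core and ball vector machines train an SVM by approximating a minimum enclosing ball (MEB) in feature space. To cover all $n$ patterns to accuracy $\epsilon$, they compare each pattern with about $1/\epsilon$ core vectors, and this is unavoidable when the kernel is a black box. In this paper, we break this barrier for the Gaussian kernel, at every bandwidth and in every dimension $D$. We find an $\epsilon$-approximate MEB with $\tilde O(1/\epsilon)$ core vectors in $\tilde O(nD\epsilon^{-0.814})$ time. On very large data sets, the exponent approaches $2/3$. For a hard margin $\gamma$, the time per pattern drops from $D\gamma^{-2}$ to $D\gamma^{-1.372}$, and to nearly $D/\gamma$ on very large data sets. The main tool is a reduction that holds for every kernel and needs no numerical solver. It shows that maximizing the margin costs about as much as evaluating a single classifier on the training set.

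## 1. Introduction

Training a kernel support vector machine (SVM) means solving a quadratic program whose matrix, on a large data set, cannot even be written down. Practical methods therefore settle for an approximate solution and aim for a running time linear in the number of patterns $n$. What matters then is the time spent on each pattern.

Several approaches are available. Core-set and Frank–Wolfe algorithms (Bădoiu & Clarkson, 2003; Panigrahy, 2004; Yıldırım, 2008; Clarkson, 2010) approximate the minimum enclosing ball (MEB) with $O(1/\epsilon)$ kernel evaluations per pattern. They attain a margin of order $\gamma$ with $O(1/\gamma^2)$. The sampling methods of Clarkson et al. (2012) improve the dependence on the dimension, but still spend $1/\gamma^2$ per pattern. Accelerated methods (Saha et al., 2011; Carmon et al., 2024; Karmarkar et al., 2026) need far fewer iterations. With a kernel, however, they require either the whole kernel matrix or about $1/\gamma^2$ random features per pattern (Rahimi & Recht, 2007; Mahabadi et al., 2026).

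Fast kernel summation does not close the gap. The fast Gauss transform is exponential in the dimension (Greengard & Strain, 1991). Core-sets for kernel sums have size about $1/\epsilon$ (Phillips & Tai, 2020), and the method of Indyk et al. (2025) needs a nearly sparse kernel matrix.

We start from the ball vector machine (BVM) of Tsang et al. (2007), a simplification of the core vector machine (CVM) (Tsang et al., 2005). The BVM shows that crude information goes a long way. It accepts any pattern outside the current ball, updates in closed form, and tightens its tolerance gradually. However, each distance is still computed exactly, against every core vector. Running times independent of $n$ arise when only a small sample is searched, and the ball is then only known to cover most of the patterns. Covering all of them takes order $n/\epsilon$ kernel evaluations.

We carry the coarse-to-fine principle over to the distance computations themselves, in two steps.

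1. Suppose that a unit-norm classifier can be evaluated to within $1/t$ at amortized cost $t^a$ per pattern, where $1<a\le2$. For any kernel, we then approximate the maximum margin at cost $\tilde O(\gamma^{-a})$ per pattern, and the MEB at cost $\tilde O(\epsilon^{-2a/(2+a)})$. The usual bounds correspond to $a=2$.
2. For the Gaussian kernel, we achieve $a=1.372$. When $n$ is large, we achieve every $a>1$.

Theorem 1 combines the two. To our knowledge, it gives the first algorithm that is polynomial in the dimension and improves on the exponents in $n/\epsilon$ and $n/\gamma^2$ without assumptions on the data.

The first step builds on the prox method of Nemirovski (2004) and the relaxed proximal oracle of Carmon et al. (2019), which we implement recursively. Sketches of several accuracies are also used by Carmon et al. (2024), for explicit vectors. The second step draws on tensor trains (Oseledets, 2011), recursive tensor sketches (Ahle et al., 2020), low-rank deflation before sampling (Meyer et al., 2021), and multipoint evaluation by matrix multiplication (Nüsken & Ziegler, 2004).

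Section 2 reviews the ball formulation. Section 3 develops the algorithm and proves the main theorem. Section 4 compares it with black-box methods, and Section 5 concludes.

## 2. Core and Ball Vector Machines

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^D$ have labels $y_i=\pm1$, and let $k_{ij}=\exp(-\|\mathbf x_i-\mathbf x_j\|^2/\beta)$. For $b\in\{0,1\}$ and $C\in(0,\infty]$, define unit vectors $\mathbf z_i$ in a Hilbert space $\mathcal H$ by

$$\langle \mathbf z_i,\mathbf z_j\rangle=\frac{y_iy_j(k_{ij}+b)+\delta_{ij}/C}{\tilde\kappa},\qquad \tilde\kappa=1+b+1/C. \tag{1}$$

With $b=1$, this is the normalized kernel by which the CVM and BVM represent the L2-SVM. The choice $C=\infty$ gives the hard margin. The plain Gaussian MEB has $b=0$, $C=\infty$ and all $y_i=1$.

Write $A\mathbf w=(\langle\mathbf w,\mathbf z_i\rangle)_{i=1}^n$ and $A^\top\boldsymbol\alpha=\sum_i\alpha_i\mathbf z_i$. Vectors in $\mathcal H$ are stored by their coefficients, which may have either sign. Patterns with nonzero coefficients are called *core vectors*.

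The smallest enclosing ball centered at $\mathbf c$ has squared radius

$$R(\mathbf c)^2=1+\|\mathbf c\|^2-2\min_i(A\mathbf c)_i. \tag{2}$$

The MEB has center $\mathbf c^*=\arg\min R(\mathbf c)$ and radius $R^*$. Strong convexity of (2) gives

$$\|\mathbf c-\mathbf c^*\|^2\le R(\mathbf c)^2-(R^*)^2, \tag{3}$$

a form of Proposition 2 of Tsang et al. (2007).

We seek $\mathbf c$ with $R(\mathbf c)^2\le (R^*)^2+\epsilon$. If both labels occur, two of the $\mathbf z_i$ have negative inner product, so $(R^*)^2\ge1/2$ and $R(\mathbf c)\le(1+\epsilon)R^*$. The same center then gives a $(1+\epsilon)$-approximation for the BVM's fixed-radius problem, for every radius $r\ge R^*$.

The *margin* of $\mathbf c$ is $\min_i(A\mathbf c)_i/\|\mathbf c\|$. By duality, $\mathbf c^*$ is the shortest vector in the convex hull of the $\mathbf z_i$, and $(R^*)^2=1-\gamma_*^2$, where $\gamma_*=\|\mathbf c^*\|$. When positive, $\gamma_*$ is the maximum margin. If $R(\mathbf c)^2\le(R^*)^2+\eta\gamma_*^2$ with $\eta<1$, then (2) gives

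$$\min_i(A\mathbf c)_i\ge\tfrac12\left(\|\mathbf c\|^2+(1-\eta)\gamma_*^2\right)\ge\sqrt{1-\eta}\,\gamma_*\|\mathbf c\|. \tag{4}$$

Tsang et al. (2007) observe that, with a Gaussian kernel, $R^*$ tends to be close to its largest possible value. The margin is then small, and (4) calls for $\epsilon<\gamma_*^2$. This is why the dependence on $\epsilon$ matters.

We count operations on real numbers. Elementary functions, rounding, and drawing a uniform or normal variable have unit cost. "With high probability" means with probability at least $1-p$, for a given $p$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $D$, $1/p$ and the accuracy parameters. Each randomized subroutine uses fresh randomness, so a union bound applies even though its inputs are chosen adaptively.

## 3. Multi-Resolution Ball Vector Machine

Nearly all exact distance computations will be replaced by the following operation.

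**Definition 1 (Scan).** *A scan of $\mathbf w\in\mathcal H$ at resolution $t\ge1$ returns a vector within $\|\mathbf w\|/t$ of $A\mathbf w$ in the $\ell_\infty$ norm. For a fixed exponent $a\in(1,2]$, its cost is $t^a$.*

Checking a margin $\gamma$ takes one scan at resolution about $1/\gamma$. An accelerated method would use about $1/\gamma$ such scans. Section 3.1 shows that almost all of them can be much coarser, and Section 3.2 applies this to the MEB. Both sections hold for arbitrary unit vectors $\mathbf z_i$. Section 3.3 implements the scan for the Gaussian kernel, and Section 3.4 combines the parts.

### 3.1. Long Steps from Coarse Scans

We work with pairs $u=(\mathbf d,\boldsymbol\lambda)\in\mathcal U=\mathcal H\times\Delta_n$, where $\Delta_n$ is the probability simplex. The norm and its dual are

$$\|u\|^2=\|\mathbf d\|^2+\|\boldsymbol\lambda\|_1^2,\qquad\|(\mathbf e,\mathbf f)\|_*^2=\|\mathbf e\|^2+\|\mathbf f\|_\infty^2 .$$

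Let $V(u,u')=\frac12\|\mathbf d-\mathbf d'\|^2+\mathrm{KL}(\boldsymbol\lambda\|\boldsymbol\lambda')$. By Pinsker's inequality, $V(u,u')\ge\frac12\|u-u'\|^2$.

For $\rho\in(0,1]$, define the linear map

$$\mathcal M(\mathbf d,\boldsymbol\lambda)=(\rho\mathbf d-A^\top\boldsymbol\lambda,\;A\mathbf d).$$

It satisfies $\|\mathcal Mu\|_*\le2\|u\|$ and $\langle\mathcal Mu,u\rangle=\rho\|\mathbf d\|^2$. We write $\mathcal M_t(u)$ for any approximation with

$$\|\mathcal M_t(u)-\mathcal Mu\|_*\le\|u\|/t. \tag{5}$$

Fix an integer $T\ge12$ with $(T/3)^a\ge2T$. This is possible because $a>1$. Put $h_j=\frac14(T/3)^j$. Algorithm 1 builds a step of size $h_j$ from $T$ steps of size $h_{j-1}$.

> **Algorithm 1** $\mathrm{Step}(j,u_0,g)$.
>
> 1. If $j=0$, return $\arg\min_{u\in\mathcal U}\ h_0\langle g,u\rangle+V(u,u_0)$.
> 2. Set $t=72h_j$. For $s=0,\dots,T-1$:
>    - $v_s=\mathrm{Step}\big(j-1,\ u_s,\ g+\mathcal M_t(u_s-u_0)\big)$;
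>    - $g_s=g+\mathcal M_t(v_s-u_0)$;
>    - $u_{s+1}=\arg\min_{u\in\mathcal U}\ h_{j-1}\langle g_s,u\rangle+V(u,u_s)+\frac1TV(u,u_0)$.
> 3. Return $\frac1T\sum_sv_s$.

Each call treats its input $g$ as exact and measures only displacements from its own starting point. Its errors are therefore proportional to its own movement, and the movement can pay for them.

#### 3.1.1. Efficient Updates

The minimizations have closed forms. Writing $g_s=(\mathbf e,\mathbf f)$,

$$\mathbf d_{s+1}=\frac{T\mathbf d_s+\mathbf d_0-Th_{j-1}\mathbf e}{T+1},\qquad
\boldsymbol\lambda_{s+1}\propto\exp\frac{T\ln\boldsymbol\lambda_s+\ln\boldsymbol\lambda_0-Th_{j-1}\mathbf f}{T+1},$$

and Step 1 is similar. Each update takes $O(n)$ time and keeps the weights positive.

To obtain (5) for a pair $(\mathbf d,\boldsymbol\lambda)\in\mathcal H\times\mathbb R^n$, we scan $\mathbf d$ at resolution $t$. We estimate $A^\top\boldsymbol\lambda$ by averaging $\tilde O(t^2)$ samples $\|\boldsymbol\lambda\|_1\mathrm{sign}(\lambda_i)\mathbf z_i$, with $i$ drawn in proportion to $|\lambda_i|$. By McDiarmid's inequality, the error is at most $\|\boldsymbol\lambda\|_1/t$ with high probability. If the sample would be larger than $n$, we use $A^\top\boldsymbol\lambda$ itself. Thus, $\mathcal M_t$ takes one scan and $\tilde O(n)$ other operations, and it introduces $\tilde O(t^2)$ core vectors.

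#### 3.1.2. Convergence

**Proposition 1.** *Let $u_0$ have positive weights, and let $G(v)=g+\mathcal M(v-u_0)$. If (5) holds in every call, the output $\bar v$ of $\mathrm{Step}(j,u_0,g)$ satisfies*

$$h_j\langle G(\bar v),\bar v-u\rangle+\tfrac1{48}\|\bar v-u_0\|^2\le V(u,u_0)\qquad\forall u\in\mathcal U. \tag{6}$$

*The call uses scans of total cost $O(h_j^a)$ and $\tilde O(nh_j^a)$ other operations. It introduces $\tilde O(h_j^2)$ core vectors.*

*Proof.* We use the standard three-point identity. If $u^+$ minimizes $F(u)=\langle g',u\rangle+\sum_iw_iV(u,u^{(i)})$ over $\mathcal U$, with $w_i>0$, then

$$F(u)=F(u^+)+\Big(\sum_iw_i\Big)V(u,u^+).$$

For $j=0$, the identity gives

$$h_0\langle g,\bar v-u\rangle\le V(u,u_0)-\tfrac12\|\bar v-u_0\|^2-\tfrac12\|\bar v-u\|^2.$$

Since $h_0=1/4$, we also have $h_0\langle\mathcal M(\bar v-u_0),\bar v-u\rangle\le\frac14\|\bar v-u_0\|^2+\frac14\|\bar v-u\|^2$. Adding the two proves (6).

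Let $j\ge1$ and $h=h_{j-1}$. Denote by $e_s$ and $e_s'$ the errors of $\mathcal M_t(u_s-u_0)$ and $\mathcal M_t(v_s-u_0)$. The affine map of the $s$th recursive call is $G+e_s$. The induction hypothesis, with comparison point $u_{s+1}$, gives

$$h\langle G(v_s)+e_s,v_s-u_{s+1}\rangle+\tfrac1{48}\|v_s-u_s\|^2\le V(u_{s+1},u_s).$$

The three-point identity gives

$$h\langle G(v_s)+e_s',u_{s+1}-u\rangle+V(u_{s+1},u_s)+\tfrac1TV(u_{s+1},u_0)\le V(u,u_s)-V(u,u_{s+1})+\tfrac1TV(u,u_0).$$

Put

$$P^2=\frac1T\sum_{s=1}^T\|u_s-u_0\|^2,\qquad Q^2=\frac1T\sum_{s=0}^{T-1}\|v_s-u_0\|^2,\qquad U=\|u-u_0\|.$$

Adding the two inequalities and summing over $s$,

$$h\sum_s\langle G(v_s),v_s-u\rangle+\frac1{48}\sum_s\|v_s-u_s\|^2+\frac{P^2}2\le2V(u,u_0)+\mathrm{Err}, \tag{7}$$

where, by (5),

$$\mathrm{Err}=\frac ht\sum_s\big(\|u_s-u_0\|\,\|v_s-u_{s+1}\|+\|v_s-u_0\|\,\|u_{s+1}-u\|\big).$$

Now $hT=3h_j=t/24$. The Cauchy–Schwarz inequality therefore gives

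$$\mathrm{Err}\le\frac{P(Q+P)+Q(P+U)}{24}\le\frac{P^2}{12}+\frac{Q^2}{16}+\frac{U^2}{48}.$$

Moreover, $Q^2\le\frac2T\sum_s\|v_s-u_s\|^2+2P^2$ and $T\ge12$. Hence the last two terms on the left of (7) add up to at least $Q^2/8+P^2/4$. Using $U^2\le2V(u,u_0)$, we obtain

$$\frac{3h_j}T\sum_s\langle G(v_s),v_s-u\rangle+\frac{Q^2}{16}\le3V(u,u_0).$$

Both $\langle G(v),v-u\rangle$ and $\|v-u_0\|^2$ are convex in $v$, so Jensen's inequality yields (6).

Finally, level $i\ge1$ of the recursion makes $2T^{j-i+1}$ scans at resolution $72h_i$. By the choice of $T$, we have $T^{j-i}h_i^a\le2^{i-j}h_j^a$, so the total cost is $O(h_j^a)$. The same inequality holds with exponent $2$, which bounds the number of sampled patterns. The number of updates is $O(T^j)=O(h_j^a)$. □

### 3.2. Multi-Scale MEB Approximation

We now use one long step to improve a center $\mathbf c_0$. Substitute $\mathbf c=\mathbf c_0+\rho\mathbf d$, and let

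$$L(\mathbf d,\boldsymbol\lambda)=\frac1\rho\left(\tfrac12\|\mathbf c\|^2-\boldsymbol\lambda^\top A\mathbf c\right),\qquad G^\circ=(\nabla_{\mathbf d}L,-\nabla_{\boldsymbol\lambda}L)=(\mathbf c-A^\top\boldsymbol\lambda,\ A\mathbf c/\rho).$$

The map $G^\circ$ is affine with linear part $\mathcal M$. Let $u_0=(\mathbf 0,\mathbf 1/n)$.

**Proposition 2.** *Let $h=h_j$, and suppose that $A\mathbf c_0$ is known to within $\rho/(2h)$ in the $\ell_\infty$ norm. Within the costs of Proposition 1, we can find, with high probability, a center $\bar{\mathbf c}$ such that*

$$R(\bar{\mathbf c})^2-(R^*)^2\le\frac{2\rho}h\left(\frac{\|\mathbf c_0-\mathbf c^*\|^2}{\rho^2}+2\ln n+13\right). \tag{8}$$

*Proof.* Estimate $A^\top\mathbf 1/n$ to within $1/(2h)$ by sampling. Together with the estimate of $A\mathbf c_0$, this gives $g$ with $\|g-G^\circ(u_0)\|_*\le1/h$. Let $\bar v=(\bar{\mathbf d},\bar{\boldsymbol\lambda})=\mathrm{Step}(j,u_0,g)$ and $\bar{\mathbf c}=\mathbf c_0+\rho\bar{\mathbf d}$. By (6),

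$$h\langle G^\circ(\bar v),\bar v-u\rangle\le V(u,u_0)+\|u-u_0\|+\|\bar v-u_0\|-\tfrac1{48}\|\bar v-u_0\|^2\le2V(u,u_0)+13.$$

The last step uses $x-x^2/48\le12$ and $\sqrt{2V}\le V+1$.

Take $u=(\mathbf d^*,\boldsymbol\lambda)$, where $\mathbf d^*=(\mathbf c^*-\mathbf c_0)/\rho$ and $\boldsymbol\lambda$ is concentrated on a pattern furthest from $\bar{\mathbf c}$. Then $V(u,u_0)=\frac12\|\mathbf d^*\|^2+\ln n$. By (2), and because $L$ is convex in $\mathbf d$ and affine in $\boldsymbol\lambda$,

$$\frac{R(\bar{\mathbf c})^2-(R^*)^2}{2\rho}\le L(\bar{\mathbf d},\boldsymbol\lambda)-L(\mathbf d^*,\bar{\boldsymbol\lambda})\le\langle G^\circ(\bar v),\bar v-u\rangle .$$

This proves (8). □

As in the multi-scale BVM, we apply this with decreasing tolerances and use (3) for the warm start. It remains to supply $A\mathbf c_0$ at each scale. An early center has few core vectors, so it can be evaluated exactly. The difference between a later center and that early one is short, so it can be scanned cheaply. Algorithm 2 balances the two costs. Put $\Lambda=2\ln n+14$ and $E=\epsilon^{-2a/(2+a)}$.

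> **Algorithm 2** Multi-scale MEB approximation.
>
> 1. Set $\mathbf c_0=\mathbf 0$, $M=\lceil\log_4(1/\epsilon)\rceil$ and $m_0=\lceil\log_4E\rceil$.
> 2. For $m=0,\dots,M-1$:
>    - Set $\rho=2^{-m}$, and let $h$ be the least $h_j\ge8\Lambda/\rho$.
>    - If $m\le m_0$, compute $A\mathbf c_m$ exactly. Otherwise, scan $\mathbf c_m-\mathbf c_{m_0}$ at resolution $2^{2-m_0}h/\rho$ and add $A\mathbf c_{m_0}$.
>    - Obtain $\mathbf c_{m+1}$ from $\mathbf c_m$ by Proposition 2.
> 3. Return $\mathbf c_M$.

**Proposition 3.** *Let $\epsilon,\eta\in(0,1)$. For any unit vectors $\mathbf z_i$, the following hold with high probability.*

*(i) Algorithm 2 returns $\mathbf c$ with $R(\mathbf c)^2\le(R^*)^2+\epsilon$. It uses scans of total cost $\tilde O(E)$, and $\tilde O(nE)$ kernel evaluations and other operations. It introduces $\tilde O(1/\epsilon)$ core vectors in all.*

*(ii) Given $0<\gamma\le\gamma_*$, one can find $\mathbf c$ with $R(\mathbf c)^2\le(R^*)^2+\eta\gamma_*^2$. This uses scans of total cost $\tilde O((\eta\gamma)^{-a})$ and $\tilde O(n(\eta\gamma)^{-a})$ other operations. It introduces $\tilde O((\eta\gamma)^{-2})$ core vectors in all.*

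*Proof.* (i) We show by induction that $\|\mathbf c_m-\mathbf c^*\|\le2^{-m}$. This holds for $m=0$. If it holds for $m$, then (8) gives

$$R(\mathbf c_{m+1})^2-(R^*)^2\le2\rho\Lambda/h\le4^{-(m+1)},$$

and (3) gives the claim for $m+1$. Proposition 2 does apply when $m>m_0$: there $\|\mathbf c_m-\mathbf c_{m_0}\|\le2^{1-m_0}$, so the scan has error at most $\rho/(2h)$. The last scale gives accuracy $4^{-M}\le\epsilon$.

At scale $m$, we have $h=O(\Lambda2^m)$. Hence $\mathbf c_m$ has $\tilde O(4^m)$ core vectors, and the exact evaluations take $\tilde O(n4^{m_0})=\tilde O(nE)$ kernel values. Each scan of $\mathbf c_m-\mathbf c_{m_0}$ has resolution $\tilde O(E^{-1/2}/\epsilon)$, and so has cost $\tilde O(E^{-a/2}\epsilon^{-a})=\tilde O(E)$. The calls to Algorithm 1 cost $\tilde O(\epsilon^{-a/2})$, and $\epsilon^{-a/2}\le E$ because $a\le2$.

(ii) Apply Proposition 2 once, with $\mathbf c_0=\mathbf 0$, $\rho=\gamma$ and the least $h_j\ge2\Lambda/(\eta\gamma)$. Since $\|\mathbf c^*\|=\gamma_*\ge\rho$, the right side of (8) is at most $2\Lambda\gamma_*^2/(\gamma h_j)\le\eta\gamma_*^2$. □

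### 3.3. Efficient Scans for the Gaussian Kernel

We need two published bounds on matrix multiplication.

- The exponent $\omega$ of square matrix multiplication is less than $2.372$ (Alman et al., 2025).
- For every $a>1$, there is an integer $q\ge2$ such that a matrix product with dimensions $t,t,t^q$, in any order, takes $O(t^{q+a})$ operations (Lotti & Romani, 1983).

**Proposition 4.** *Let $K=(k_{ij})$, let $\boldsymbol\alpha\in\mathbb R^n$ have $S\ge1$ nonzero entries, and let $t\ge1$ and $\zeta\in(0,1]$. Put $N^2=\boldsymbol\alpha^\top K\boldsymbol\alpha+\zeta\|\boldsymbol\alpha\|_1^2$. With high probability, every entry of $K\boldsymbol\alpha$ can be computed to within $N/t$ in either of the following times:*

*(A) $\tilde O(nDt^a)$, for any fixed $a>\omega-1$;*

*(B) $\tilde O((n+St^q)Dt^a)$, for any fixed $a>1$, with $q$ as above.*

The proof occupies the rest of this subsection. Rescale the data so that $\beta=1$, and assume that $t$ is an integer. It suffices to obtain error $8N/t$.

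Random Fourier features would need $t^2$ frequencies for this accuracy. We first remove a component of rank $\tilde O(t)$ from the kernel. After that, $t$ frequencies suffice for half of the patterns, and a second sketch tells us which half.

#### 3.3.1. Decomposing the Kernel

We begin with sparse features for one coordinate. Similar features are used by Zhang (2026).

**Lemma 1.** *For $\eta_0\in(0,1]$, there is a map $\psi$ from $\mathbb R$ to unit vectors indexed by $\mathbb Z$, each with at most $B=O(\log(2/\eta_0))$ nonzero entries, such that $|\langle\psi(x),\psi(x')\rangle-e^{-(x-x')^2}|\le\eta_0$. It is computable in $O(B)$ time.*

*Proof.* For $0<\theta\le1$, let $\chi_\nu(x)=(2\theta/\sqrt\pi)^{1/2}e^{-2(x-\nu\theta)^2}$. Completing the square and applying Poisson summation,

$$\langle\chi(x),\chi(x')\rangle=e^{-(x-x')^2}\sum_{m\in\mathbb Z}e^{-\pi^2m^2/(4\theta^2)}\cos\frac{\pi m(x+x')}{\theta}=e^{-(x-x')^2}+O(e^{-2/\theta^2}).$$

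The entries with $|x-\nu\theta|>1/\theta$ have total norm $O(e^{-2/\theta^2})$. Delete them, normalize, and take $\theta^{-2}$ to be a large enough multiple of $\log(2/\eta_0)$. □

Take $\eta_0=\zeta/(D^2t)$, and let $\psi_l(i)$ be the feature vector of the $l$th coordinate of $\mathbf x_i$. We call its indices *cells*. For each $l$, delete the cells that no pattern in the support of $\boldsymbol\alpha$ uses. At most $BS$ cells remain, and inner products with support patterns are unchanged.

Let $\Psi_l(i)=\psi_{l+1}(i)\otimes\dots\otimes\psi_D(i)$, with $\Psi_D(i)=1$. Let $k^{>l}$ be the Gaussian kernel on coordinates $l+1,\dots,D$. For all $i$, and all $j$ in the support,

$$|\langle\Psi_l(i),\Psi_l(j)\rangle-k^{>l}_{ij}|\le D\eta_0 . \tag{9}$$

Put $\hat K_{ij}=\langle\Psi_0(i),\Psi_0(j)\rangle$. By (9), $\boldsymbol\alpha^\top\hat K\boldsymbol\alpha\le N^2$.

Let $I$ be the set of patterns whose entry of $K\boldsymbol\alpha$ is still to be computed. Start from $\mathbf p_0(i)=1$. For $l=1,\dots,D$, do the following.

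- For every pattern, form $\mathbf m_l(i)=\mathbf p_{l-1}(i)\otimes\psi_l(i)$. It has one block per cell, and at most $B$ blocks are nonzero.
- Draw $\tilde O(t)$ patterns uniformly and independently from $I$. In each cell, take the span of their blocks. Let $\mathcal E_l$ be the direct sum of these spans. Its dimension is $\tilde O(t)$.
- Let $\mathbf p_l(i)$ be the projection of $\mathbf m_l(i)$ onto $\mathcal E_l$, written in an orthonormal basis. Let $\mathbf r_l(i)$ be the component of $\mathbf m_l(i)$ orthogonal to $\mathcal E_l$.

All these vectors have norm at most $1$. Since $\mathcal E_l$ is a direct sum, $\mathbf r_l(i)$ vanishes in the cells that $\psi_l(i)$ does not use. Also,

$$\langle\mathbf p_{l-1}(i),\mathbf p_{l-1}(j)\rangle\langle\psi_l(i),\psi_l(j)\rangle=\langle\mathbf p_l(i),\mathbf p_l(j)\rangle+\langle\mathbf r_l(i),\mathbf r_l(j)\rangle .$$

Multiplying by $\langle\Psi_l(i),\Psi_l(j)\rangle$ and telescoping gives

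$$\hat K_{ij}=\langle\mathbf p_D(i),\mathbf p_D(j)\rangle+\sum_{l=1}^D\langle\mathbf r_l(i),\mathbf r_l(j)\rangle\langle\Psi_l(i),\Psi_l(j)\rangle. \tag{10}$$

For the analysis, define

$$\mathbf s_l(i)=\sum_j\alpha_j\langle\mathbf r_l(i),\mathbf r_l(j)\rangle\Psi_l(j),\qquad\sigma_i^2=\sum_{l=1}^D\|\mathbf s_l(i)\|^2 .$$

**Lemma 2.** *With high probability, $\frac1{|I|}\sum_{i\in I}\sigma_i^2\le N^2/t$.*

*Proof.* We use the matrix Chernoff bound (Tropp, 2012). Consider $n_0$ independent positive semidefinite matrices of order at most $n$, each with mean $\mathbf I$ and norm at most $2t$. Their average is $\succeq\mathbf I/2$, except with probability at most $ne^{-n_0/(16t)}$.

Fix $l$ and condition on the earlier samples. Let $\Sigma$ and $\hat\Sigma$ be the averages of $\mathbf m_l(i)\mathbf m_l(i)^\top$ over $I$ and over the new sample. On the span of the $\mathbf m_l(i)$, apply the bound to

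$$(\Sigma+\mathbf I/t)^{-1/2}\big(\mathbf m_l(i)\mathbf m_l(i)^\top+\mathbf I/t\big)(\Sigma+\mathbf I/t)^{-1/2}.$$

This gives $\Sigma\preceq2\hat\Sigma+\mathbf I/t$. As $\hat\Sigma$ vanishes on $\mathcal E_l^\perp$, every vector $\mathbf v$ satisfies

$$\frac1{|I|}\sum_{i\in I}\langle\mathbf r_l(i),\mathbf v\rangle^2\le\|\mathbf v\|^2/t.$$

Apply this to each column of $W_l=\sum_j\alpha_j\mathbf r_l(j)\Psi_l(j)^\top$. Since $\mathbf s_l(i)=W_l^\top\mathbf r_l(i)$, the average of $\|\mathbf s_l(i)\|^2$ over $I$ is at most $\|W_l\|_F^2/t$. Finally, (10) gives $\sum_l\|W_l\|_F^2\le\boldsymbol\alpha^\top\hat K\boldsymbol\alpha\le N^2$. □

#### 3.3.2. Estimating the Residual Terms

The vectors $\Psi_l(j)$ are too long to form. We replace them by sketches $\mathbf f_l(j)$ of length $O(t)$, and compute, for all $i$ and $l$,

$$\tilde{\mathbf s}_l(i)=\sum_j\alpha_j\langle\mathbf r_l(i),\mathbf r_l(j)\rangle\,\mathbf f_l(j). \tag{11}$$

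We use two kinds of sketch. Assume for now that $D\le t$, and condition on the decomposition.

**Estimating the values.** Independently for each $l$, draw $t$ frequencies $\boldsymbol\mu\sim\mathcal N(\mathbf 0,2\mathbf I)$ on coordinates $l+1,\dots,D$. Let $\mathbf f_l(j)$ list the numbers $t^{-1/2}\cos\boldsymbol\mu^\top\mathbf x_j$ and $t^{-1/2}\sin\boldsymbol\mu^\top\mathbf x_j$. Then $\mathbb E\langle\mathbf f_l(i),\mathbf f_l(j)\rangle=k^{>l}_{ij}$. Our estimate of $(K\boldsymbol\alpha)_i$ is

$$\Big\langle\mathbf p_D(i),\sum_j\alpha_j\mathbf p_D(j)\Big\rangle+\sum_l\langle\tilde{\mathbf s}_l(i),\mathbf f_l(i)\rangle .$$

By (9) and (10), its bias is at most $2D^2\eta_0\|\boldsymbol\alpha\|_1\le2N/t$.

For the variance, fix $i$ and $l$, and put $\tilde\alpha_j=\alpha_j\langle\mathbf r_l(i),\mathbf r_l(j)\rangle$. The $l$th term is an average of $t$ independent copies of $\sum_j\tilde\alpha_j\cos\boldsymbol\mu^\top(\mathbf x_j-\mathbf x_i)$. By (9), each copy has second moment at most

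$$\mathbb E\Big|\sum_j\tilde\alpha_je^{\mathrm i\boldsymbol\mu^\top\mathbf x_j}\Big|^2=\sum_{j,j'}\tilde\alpha_j\tilde\alpha_{j'}k^{>l}_{jj'}\le\|\mathbf s_l(i)\|^2+D\eta_0\|\boldsymbol\alpha\|_1^2 .$$

The total variance is thus at most $(\sigma_i^2+N^2/t)/t$. Take the median of $\tilde O(1)$ independent repetitions. By Chebyshev's inequality, with high probability the error for every $i$ is at most

$$2\sqrt{(\sigma_i^2+N^2/t)/t}+2N/t. \tag{12}$$

**Estimating $\sigma_i$.** The Fourier samples can be heavy-tailed, so their spread need not reveal $\sigma_i$. We use CountSketch (Charikar et al., 2002) instead. It adds each input coordinate, with an independent random sign, to an independently and uniformly chosen one of $n_1$ outputs. Take $n_1=40D$ and independent CountSketch maps $H_1,\dots,H_D$. Set

$$\mathbf f_D(j)=1,\qquad\mathbf f_{l-1}(j)=H_l\big(\psi_l(j)\otimes\mathbf f_l(j)\big).$$

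For a fixed matrix $X$ with rows $X_r$, expanding the square shows that $\|H_lX\|_F^2$ has mean $\|X\|_F^2$ and variance

$$\frac2{n_1}\sum_{r\ne r'}\langle X_r,X_{r'}\rangle^2\le\frac2{n_1}\|X\|_F^4.$$

The vector (11) now arises from $\mathbf s_l(i)$ by applying $H_D,\dots,H_{l+1}$ in turn, each tensored with an identity. Conditioning on one map at a time, $\|\tilde{\mathbf s}_l(i)\|^2$ has mean $\|\mathbf s_l(i)\|^2$ and variance at most

$$\big((1+2/n_1)^D-1\big)\|\mathbf s_l(i)\|^4\le\|\mathbf s_l(i)\|^4/16.$$

By the triangle inequality for standard deviations, $\sum_l\|\tilde{\mathbf s}_l(i)\|^2$ has mean $\sigma_i^2$ and standard deviation at most $\sigma_i^2/4$. The median $\hat\sigma_i^2$ of $\tilde O(1)$ repetitions therefore lies in $[\sigma_i^2/2,\,3\sigma_i^2/2]$ for all $i$, with high probability.

> **Algorithm 3** Gaussian scan.
>
> 1. Set $I=\{1,\dots,n\}$.
> 2. Build the decomposition (10) for $I$. Compute the value estimates and the $\hat\sigma_i$.
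> 3. Output the values of the $\lceil|I|/2\rceil$ patterns in $I$ with the smallest $\hat\sigma_i$, and remove them from $I$.
> 4. If $I$ is not empty, repeat from Step 2.

By Lemma 2 and Markov's inequality, at least $\lceil|I|/2\rceil$ patterns in $I$ have $\sigma_i^2\le2N^2/t$. Every pattern chosen in Step 3 thus has $\hat\sigma_i^2\le3N^2/t$, and so $\sigma_i^2\le6N^2/t$. By (12), its error is at most $(2\sqrt7+2)N/t<8N/t$, as required. There are $O(\log n)$ rounds.

#### 3.3.3. Running Time

Let $\tau=\tilde O(t)$ bound the sample size and the lengths of all $\mathbf p_l$ and $\mathbf f_l$. If $n<\tau$, we compute $K\boldsymbol\alpha$ directly in $O(nD\tau)$ time. So assume $n\ge\tau$.

Fix a coordinate $l$, and let $n_\nu$ patterns use cell $\nu$. Then $\sum_\nu n_\nu\le Bn$. There are three tasks in each cell:

- orthonormalizing at most $\min(n_\nu,\tau)$ vectors of length at most $\tau$;
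- projecting $n_\nu$ vectors onto their span;
- computing the cell's contribution to (11), which has the form $XX^\top Y$ with $X,Y$ of size at most $n_\nu\times\tau$.

For (A), suppose first that $n_\nu\ge\tau$. We compute $X(X^\top Y)$. This and the projections split into $O(n_\nu/\tau)$ square products of order $\tau$, and take $O(n_\nu\tau^a)$ time. If $n_\nu<\tau$, we compute $(XX^\top)Y$. All products then split into $O(\tau/n_\nu)$ square products of order $n_\nu$, and take $O(\tau n_\nu^a)=O(n_\nu\tau^a)$ time.

To orthonormalize $n'\le\tau$ vectors, we recurse on the first half, project the result out of the second half, and recurse on the second half, dropping zero vectors. This takes $O(\tau n'^a)$ time, which is within the same bound.

For (B), we pad $n_\nu$ to a multiple of $\tau^q$. The products then take $O((n_\nu+\tau^q)\tau^a)$ time. This also covers ordinary Gram–Schmidt orthonormalization. There are at most $BS$ cells.

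For each $l$, the CountSketch vectors take $\tilde O(nt)$ time. The Fourier phases form one product with dimensions at most $n,t,t$, which obeys the bounds above. Summing over cells, coordinates, repetitions and rounds proves (A) and (B) when $D\le t$.

If $D>t$, no decomposition is needed. We use $t^2$ Fourier frequencies for the whole kernel. The estimate is unbiased, and the calculation above bounds its variance by $\boldsymbol\alpha^\top K\boldsymbol\alpha/t^2$, so medians give the required error. The phases form a product with dimensions $n,D,t^2$, which splits into $O(D)$ products with dimensions $n,t,t$. The remaining work is $\tilde O(nt^2)=\tilde O(nDt)$. This completes the proof of Proposition 4. □

### 3.4. Linking the Scans with the SVM

**Theorem 1.** *Consider the points (1), for any data, bandwidth $\beta$ and $C\in(0,\infty]$. Let $\epsilon,\eta\in(0,1)$, and fix $\delta\in(0,1]$. The following can be found with high probability.*

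*(a) A center $\mathbf c$ with $\tilde O(1/\epsilon)$ core vectors and $R(\mathbf c)^2\le(R^*)^2+\epsilon$, in either of the times*

$$\tilde O\big(nD\,\epsilon^{-0.814}\big)\qquad\text{and}\qquad\tilde O\big(nD\,\epsilon^{-2/3-\delta}+D\,\epsilon^{-O(1)}\big).$$

*(b) Given $0<\gamma\le\gamma_*$, a classifier with $\tilde O((\eta\gamma)^{-2})$ core vectors and margin at least $(1-\eta)\gamma_*$ on all $n$ patterns, in either of the times*

$$\tilde O\big(nD\,(\eta\gamma)^{-1.372}\big)\qquad\text{and}\qquad\tilde O\big(nD\,(\eta\gamma)^{-1-\delta}+D\,(\eta\gamma)^{-O(1)}\big).$$

*The exponents $O(1)$ depend only on $\delta$.*

*Proof.* We first absorb the term $\zeta\|\boldsymbol\alpha\|_1^2$ in Proposition 4. For $\xi\in(0,1/10]$, consider the unit vectors $\mathbf z_i^+=(\sqrt{1-\xi}\,\mathbf z_i,\sqrt\xi\,\mathbf e_i)$, where the $\mathbf e_i$ are the standard basis of $\mathbb R^n$. Let $\mathbf w=\sum_j\alpha_j\mathbf z_j^+$ and $\alpha_j'=y_j\alpha_j$. By (1),

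$$\|\mathbf w\|^2\ge\frac{1-\xi}{\tilde\kappa}\,\boldsymbol\alpha'^\top K\boldsymbol\alpha'+\frac\xi n\|\boldsymbol\alpha'\|_1^2 .$$

Moreover, $\langle\mathbf w,\mathbf z_i^+\rangle$ equals $\frac{1-\xi}{\tilde\kappa}y_i(K\boldsymbol\alpha')_i$ plus terms that can be computed exactly, for all $i$, in $O(n)$ time. As $(1-\xi)/\tilde\kappa\le1$, Proposition 4 with $\zeta=\xi/n$ implements Definition 1 for the $\mathbf z_i^+$.

Mark the quantities of the perturbed problem by $+$. The description of $\gamma_*$ as a shortest length gives $|(\gamma_*^+)^2-\gamma_*^2|\le\xi$, so the squared optimal radii also differ by at most $\xi$. If $\mathbf c$ is the first component of a center $\mathbf c^+$, then $R(\mathbf c)\le R^+(\mathbf c^+)+\xi$. Whenever $R^+(\mathbf c^+)^2\le2$, it follows that

$$R(\mathbf c)^2-(R^*)^2\le R^+(\mathbf c^+)^2-(R^{+*})^2+5\xi. \tag{13}$$

For (a), take $\xi=\epsilon/10$, and apply Proposition 3(i) to the $\mathbf z_i^+$ with accuracy $\epsilon/2$.

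For (b), take $\xi=\eta\gamma^2/10$, and apply Proposition 3(ii) with parameters $\gamma/2$ and $\eta/4$. The right side of (13) is then at most $\eta\gamma_*^2$, and (4) gives the margin.

The first running time in each part follows from Proposition 4(A) with $a=1.372$, for which $2a/(2+a)<0.814$. The second follows from Proposition 4(B) with $a=1+\delta$, for which $2a/(2+a)\le2/3+\delta$. Up to logarithmic factors, the number of scans, their resolutions and their support sizes are polynomial in $1/\epsilon$ or $1/(\eta\gamma)$. The terms $St^{q+a}D$ therefore sum to the stated additive term. □

Any $\omega<3$, including Strassen's, gives exponents below the classical ones. With the recently announced bound $\omega\le9/4$ (OpenAI, 2026), the exponents $0.814$ and $1.372$ can be replaced by any constants above $10/13$ and $5/4$.

## 4. Comparison with Black-Box Methods

The CVM and BVM see the data only through kernel values, and they work for any normalized kernel. No sparse method of this kind can improve on $n/\epsilon$. The argument uses block kernels like those of Cesa-Bianchi et al. (2015).

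**Proposition 5.** *Let $\epsilon\le1/3$ and $m=\lfloor1/\epsilon\rfloor-2$. Consider a randomized algorithm that reads at most $nm/200$ entries of a normalized kernel matrix and outputs a center with at most $n/10$ core vectors. On some input, $R(\mathbf c)^2>(R^*)^2+\epsilon$ with probability at least $7/10$.*

*Proof.* Let $\mathbf e_0,\dots,\mathbf e_m$ be orthonormal. In a first input, draw each $\mathbf z_j$ independently and uniformly from $\mathbf e_1,\dots,\mathbf e_m$. In a second input, replace a uniformly chosen $\mathbf z_i$ by $\mathbf e_0$. Run the algorithm on both with the same coins, ignoring diagonal queries.

The first run is independent of $i$, and the second is independent of the original $\mathbf z_i$. Hence each of the following events has probability at most $1/10$:

- the first run makes $i$ a core vector;
- the first run involves $i$ in at least $m/10$ queries;
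- among its first $\lfloor m/10\rfloor$ queries involving $i$, the second run pairs $i$ with a copy of the original $\mathbf z_i$.

If none of them occurs, the two runs coincide, and the second outputs $\mathbf c\perp\mathbf e_0$. Then $R(\mathbf c)^2\ge1$, whereas $(R^*)^2\le1-1/(m+1)<1-\epsilon$. □

Table 1 summarizes the bounds. When $D$ is large, batching the kernel evaluations may save part of the factor $D$ in the older methods. By Proposition 5, it cannot remove the factor $n/\epsilon$.

*Table 1.* Time with the Gaussian kernel when every pattern must be covered. Logarithmic factors are omitted, and the last row omits additive terms independent of $n$.

| method | ball with accuracy $\epsilon$ | margin $\Omega(\gamma)$ |
|---|---|---|
| core-set, Frank–Wolfe | $nD/\epsilon$ | $nD/\gamma^2$ |
| accelerated, full kernel matrix | $n^2(D+\epsilon^{-1/2})$ | $n^2(D+1/\gamma)$ |
| Theorem 1, any $n$ | $nD/\epsilon^{0.814}$ | $nD/\gamma^{1.372}$ |
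| Theorem 1, large $n$ | $nD/\epsilon^{2/3+\delta}$ | $nD/\gamma^{1+\delta}$ |

## 5. Conclusion

An approximate Gaussian enclosing ball may need about $1/\epsilon$ core vectors, yet it can be found with polynomially less work than that for each input number. For hard margins on very large data sets, the dependence on $1/\gamma$ improves almost quadratically. The optimization uses only closed-form updates and applies to every kernel, so a faster scan for another kernel would give faster training at once.

The results are asymptotic. They rely on fast matrix multiplication and exact real arithmetic, and we report no experiments. Solving kernel SVMs to very high precision is known to need nearly quadratic time under the Strong Exponential Time Hypothesis (Backurs et al., 2017). Whether the limiting exponents $2/3$ and $1$ are optimal remains open.
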